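# The Expressive Power of Stable Classes in Probabilistic Deductive Databases

Claude

*Autonomous unpublished manuscript*

## Abstract

Ng and Subrahmanian interpret a probabilistic deductive database with negation through its finite stable classes, and offer a choice between the Hoare-minimal and the Smyth-minimal ones. For programs with rational constants and semialgebraic annotation functions, we determine which Boolean queries on unordered finite databases are expressible by truth in all Smyth-minimal classes. If no annotation variable occurs under negation, these are exactly the PSPACE queries, and ordinary Datalog with negation already expresses them all. Without this restriction they are exactly the $\Pi^1_1$ queries, which go far beyond the computable ones. The second result needs no annotation functions at all, because the laws of probability for two-atom formulas supply the arithmetic. Under the stable and the Hoare-minimal semantics, the same programs stay within PSPACE. Finally, when only lower bounds are negated, Smyth-minimal entailment is decidable with one negated ground atom and undecidable with two.

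## 1 Introduction

Ng and Subrahmanian [15, 16] carried the stable semantics of Gelfond and Lifschitz [7] over to deductive databases whose formulas are annotated with probability intervals. A guess at the intervals settles the negated literals, and the remaining positive program returns new intervals. A guess that returns itself is stable. As there may be no such guess, they also admit finite sets of guesses that return one another, following Baral and Subrahmanian [3]. These are the *stable classes*. The meaning of a program is given either by its Hoare-minimal or by its Smyth-minimal classes. Example 11 of [15] shows the attraction of the second choice: it supports reasoning by cases, which the first does not.

The power and the cost of this choice are not determined in [15], which ends by asking for a proof procedure. The language has no function symbols and only finitely many possible worlds, so one might expect deduction to be decidable whenever the arithmetic in the annotations is.

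We show that this expectation is right for Hoare-minimal classes and wrong for Smyth-minimal ones. We assume throughout that constants are rational and annotation functions are semialgebraic. Under the Smyth-minimal semantics, the expressible Boolean queries on unordered finite databases are exactly as follows (Theorem 2).

| Programs | No annotation variable under negation | Annotation variables allowed under negation |
|---|---|---|
| atoms only, no annotation functions | PSPACE | PSPACE |
| compound formulas, no annotation functions | PSPACE | $\Pi^1_1$ |
| annotation functions, with or without compound formulas | PSPACE | $\Pi^1_1$ |

The middle entry on the right is the central one. These programs can only state, compare and copy probability bounds. Yet they express every computable query, and entailment from them is as hard as stable entailment from classical programs with function symbols. Hence no effective proof procedure is sound and complete for them. The PSPACE lower bound uses no probabilities, so it also settles the power of Smyth-minimal classes for ordinary function-free normal programs.

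The reason lies in the minimality condition. A class that oscillates between knowing nothing and knowing everything about some atoms is minimal only if no other class lies beneath it. We build one oscillating class for each real number, and arrange that a class lies beneath it exactly when a given machine halts with that number as its oracle.

Sections 2 and 3 fix the syntax and semantics. Section 4 proves the upper bounds and Section 5 the matching lower bounds. Section 6 finds the number of negated atoms at which undecidability begins. Section 7 discusses related work, and Section 8 concludes.

## 2 Syntax of Programs and Queries

### 2.1 Gp-programs

The language has finitely many constants and predicate symbols, and no function symbols.

**Definition 1** ([15]) 1) A *basic formula* is a conjunction of atoms or a disjunction of atoms.

2) An *annotation* has the form $[\rho_1,\rho_2]$. Each $\rho_i$ is a term built from numbers in $[0,1]$, *annotation variables*, and *annotation functions* $[0,1]^n\to[0,1]$.

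3) A *gp-program* is a finite set of clauses
$$F_0:\mu_0\leftarrow F_1:\mu_1\wedge\dots\wedge F_n:\mu_n\wedge\neg(G_1:\nu_1)\wedge\dots\wedge\neg(G_m:\nu_m)$$
with basic formulas $F_i,G_j$ and annotations $\mu_i,\nu_j$. Each annotation variable of the head must occur in the body.

4) A *ground instance* replaces object variables by constants and annotation variables by reals in $[0,1]$. □

By a *program* we always mean a gp-program whose numerical constants are rational and whose annotation functions are *semialgebraic*, i.e. given by parameter-free first-order formulas over the ordered field of reals. This allows sums, products and quotients truncated to $[0,1]$, and so covers the conditional probabilities and Bayesian updates of [15]. An atom written in a clause without an annotation carries $[1,1]$.

**Definition 2** A program is

- *plain* if it has no annotation functions;
- *atomic* if all its basic formulas are atoms;
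- *c-negated* if no annotation variable occurs in a negated literal;
- *classical* if it is atomic and all its annotations are $[1,1]$. □

The classical programs are just the function-free normal logic programs.

### 2.2 Queries

**Definition 3** A *database* $D$ is a non-empty finite relational structure. We take its elements as the constants of the language and identify it with the set of facts $A:[1,1]\leftarrow$ for its true atoms $A$. A *query* is an isomorphism-closed class of databases over a fixed vocabulary. It belongs to a complexity class if the set of standard binary codes of its members does. □

No order on a database is given to a program. We use the following normal form for $\Pi^1_1$ [19, Chapter 16]. A set $X$ of words is $\Pi^1_1$ iff there is an oracle Turing machine such that $w\in X$ exactly when the machine halts on $w$ with every oracle $\beta\in\mathbb N^{\mathbb N}$. Every arithmetical set is $\Pi^1_1$.

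## 3 Background: Stable Classes

Definitions 4 and 5 restate the semantics of [15].

**Definition 4** 1) A *formula function* $h$ assigns a closed, possibly empty, subinterval of $[0,1]$ to each ground basic formula. It *satisfies* $F:\mu$ if $h(F)\subseteq\mu$. We write $h\le h'$ if $h(F)\supseteq h'(F)$ for all $F$.

2) Let $Q$ be a set of ground clauses without negation. Then $S_Q(h)(F)$ is the intersection of $[0,1]$ with all $\mu$ such that $h$ satisfies the body of a clause of $Q$ with head $F:\mu$.

3) Consider the probability distributions on Herbrand interpretations with $\mathrm{Prob}(G)\in S_Q(h)(G)$ for every $G$. Then $T_Q(h)(F)$ is the set of values that $\mathrm{Prob}(F)$ takes on them. We call the passage from $S_Q(h)$ to $T_Q(h)$ *tightening*.

4) For a program $P$, the transform $\mathit{ff}(P,h)$ is obtained from the ground instances of $P$ in two steps. Discard every instance containing a literal $\neg(G:\nu)$ such that $h$ satisfies $G:\nu$. Then erase the remaining negated literals. Put $\mathcal{SF}(h)=\mathit{lfp}(T_{\mathit{ff}(P,h)})$. □

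Since $T_Q(h)$ is monotonic in both $Q$ and $h$, the operator $\mathcal{SF}$ is anti-monotonic.

**Definition 5** 1) A *stable class* is a finite set $C$ of formula functions with $\mathcal{SF}(C)=C$. The inclusion-minimal non-empty stable classes are the periodic orbits of $\mathcal{SF}$. We call them *cycles*.

2) $C'\le_{\rm smyth}C$ if each member of $C'$ is below some member of $C$. Similarly, $C'\le_{\rm hoare}C$ if each member of $C$ is above some member of $C'$.

3) A cycle $C$ is *Smyth-minimal* if no other cycle $C'$ has $C'\le_{\rm smyth}C$. *Hoare-minimal* is defined likewise. □

**Definition 6** A program *entails* $F:\mu$ if every member of every Smyth-minimal cycle satisfies $F:\mu$. A program $P$ without object constants *expresses* the query consisting of those $D$ for which $P\cup D$ entails $\mathit{ans}:[1,1]$, where $\mathit{ans}$ is a designated atom. □

**Example 1** The clauses $a\leftarrow\neg b$ and $b\leftarrow\neg a$ have three cycles. Two are singletons, in which exactly one atom is certain. The third oscillates between neither atom being certain and both being certain. It is not Smyth-minimal, because the singletons lie beneath it. So after adding $\mathit{ans}\leftarrow a$ and $\mathit{ans}\leftarrow b$, the program entails $\mathit{ans}$. This is the reasoning of [15, Example 11]. □

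Our first lemma lets us ignore auxiliary formulas when we compare cycles.

**Definition 7** A *view* of $P$ is a monotonic map $\pi$ from formula functions onto a partially ordered set of *states*, such that $\pi(h)\le\pi(h')$ implies $\mathit{ff}(P,h')\subseteq\mathit{ff}(P,h)$. It induces an anti-monotonic map $\Gamma$ on states by $\Gamma(\pi(h))=\pi(\mathcal{SF}(h))$. □

**Lemma 1** A view is an order isomorphism from the periodic points of $\mathcal{SF}$ onto those of $\Gamma$. Hence it matches the Smyth-minimal cycles of the two maps.

**Proof.** Let $s=\pi(h)$ have period $m$, and put $g=\mathcal{SF}^m(h)$. Then $\pi(g)=\pi(h)$, so $\mathcal{SF}^m(g)=\mathcal{SF}^m(h)=g$. Thus $s$ is the image of a periodic point.

Now let $h,h'$ have a common even period $m$, and suppose $\pi(h)\le\pi(h')$. Then $\mathcal{SF}(h')\le\mathcal{SF}(h)$. Applying $\mathcal{SF}$ another $m-1$ times gives $h\le h'$. □

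The *value* $|F|_h$ of $F$ is the lower endpoint of $h(F)$, taken to be 1 if $h(F)$ is empty. The literal $\neg(G:[\rho,1])$ holds iff $|G|_h<\rho$. So if all negated literals have this form, the values of the negated formulas form a view, which we call the *value view*.

## 4 Upper Bounds on Entailment

We use two standard facts. The first-order theory of the real field has effective quantifier elimination. Its sentences with a bounded number of quantifier alternations can be decided in polynomial space [18].

Let $R$ consist of $\mathit{ans}$ and the basic formulas that occur in ground instances of $P\cup D$. Restriction to $R$ is a view. We code its states as vectors of endpoints, with $(1,0)$ for the empty interval.

**Lemma 2** From $P$ and $D$ one can compute a first-order formula over the reals that defines the graph of $\Gamma$ for this view. For fixed $P$, the computation takes polynomial time and the number of quantifier alternations is bounded.

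**Proof.** Put $Q=\mathit{ff}(P\cup D,h)$. The function $S_Q(g)$ equals $[0,1]$ outside $R$ and depends only on the restrictions of $g$ and $h$ to $R$. For fixed $P$ there are polynomially many ways to instantiate the object variables. The condition $z\in S_Q(g)(F)$ is a conjunction over these instantiations, each universally quantified over its annotation variables.

The vectors $(\mathrm{Prob}(F))_{F\in R}$ form the convex hull of the truth vectors of Herbrand interpretations. By Carathéodory's theorem, each is a convex combination of $|R|+1$ truth vectors. Membership in the hull is therefore an existential condition of polynomial size, with variables for the weights and $\{0,1\}$-valued variables for the atoms occurring in $R$.

Hence the restriction of $T_Q$ to $R$ is definable as required. By induction on the stages of the iteration, its least fixpoint is the restriction of $\mathcal{SF}(h)$. To say that a vector is a fixpoint lying below all fixpoints takes boundedly many further alternations. □

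**Theorem 1** 1) The set of pairs $(P,D)$ such that $P\cup D$ entails $\mathit{ans}$ is $\Pi^1_1$.

2) If $P$ is c-negated, or is both plain and atomic, then the query it expresses is in PSPACE.

3) For every fixed $P$, it can be decided in polynomial space whether $\mathit{ans}$ holds in all fixpoints of $\mathcal{SF}$ for $P\cup D$ (the stable formula functions), and whether it holds throughout all Hoare-minimal cycles.

**Proof.** 1) Entailment says the following. For every real vector $s$ and every $m$, if $s$ violates $\mathit{ans}$ and lies on a cycle of length $m$, then there is an $m'$ such that a different cycle of length $m'$ is Smyth-below that cycle. For given $m$ and $m'$, Lemma 2 and quantifier elimination effectively turn this condition on $s$ into a Boolean combination of polynomial inequalities. So entailment is an arithmetical condition preceded by a universal real quantifier.

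2) Suppose that states have names of polynomial length, and that we can test in polynomial space whether $s\le s'$, whether $\Gamma(s)=s'$, and whether the formula function returned from $s$ satisfies $\mathit{ans}$. Then we can run through all states and follow each orbit with a counter of polynomial length. This decides periodicity, Smyth-minimality and entailment in polynomial space.

If $P$ is c-negated, it has polynomially many ground negated literals. The set of those that fail in $h$ is a view with short names. The tests are in PSPACE by Lemma 2.

Now let $P$ be plain and atomic. Use restriction to $R$, so that a state has at most $n=2|R|$ endpoints. Let $K$ consist of 0, 1 and the numerical constants of $P$. Tightening leaves the intervals of atoms unchanged if all are non-empty, and otherwise empties them all. So every increasing bijection of $[0,1]$ that fixes $K$ pointwise commutes with $\Gamma$. It also preserves the order of states and the truth of $\mathit{ans}$.

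It follows that each endpoint of $\Gamma(s)$ lies in $K$ or is an endpoint of $s$. Otherwise such a bijection could move it while fixing $s$. Hence a cycle uses at most $n$ numbers outside $K$.

Divide each gap of $K$ into $n+1$ equal parts to get a coarse grid, and into $(n+1)^2$ equal parts to get a fine grid. Any cycle can be moved onto the coarse grid. Any second cycle can then be moved onto the fine grid by a bijection that fixes the coarse grid. So it suffices to test cycles on the coarse grid for minimality against cycles on the fine grid. These states have short names, and Lemma 2 again supplies the tests.

3) The first claim follows directly from Lemma 2. For the second, let $w=\mathit{lfp}(\mathcal{SF}^2)$ and $C_0=\{w,\mathcal{SF}(w)\}$. The meet $g$ of any cycle $C$ satisfies $\mathcal{SF}^2(g)\le g$, so $w$ is below every member of $C$. Thus $C_0\le_{\rm hoare}C$. If also $C\le_{\rm hoare}C_0$, then $C$ contains $w$ and equals $C_0$. So $C_0$ is the only Hoare-minimal cycle. It satisfies $\mathit{ans}$ iff every fixpoint of $\Gamma^2$ does, and Lemma 2 applies. □

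## 5 Expressing Queries by Stable Classes

### 5.1 Arithmetic without Annotation Functions

We need four monotonic maps on $[0,1]$:
$$\mathit{push}_0(v)=\tfrac v2,\quad \mathit{push}_1(v)=\tfrac{1+v}2,\quad \mathit{pop}_0(v)=\min(1,2v),\quad \mathit{pop}_1(v)=\max(0,2v-1).$$
The *dual* of a map $\varphi$ is $\varphi^*(v)=1-\varphi(1-v)$. Duality exchanges the subscripts 0 and 1 and respects composition.

**Definition 8** 1) The *reader* of a ground atom $q$ has two new atoms $q^\circ,\bar q$ and the clauses
$$q^\circ:[0,V]\leftarrow\neg(q:[V,1]),\qquad (q^\circ\vee\bar q):[1,1]\leftarrow.$$
Its *output* is $\bar q$.

2) Let $\varphi$ be one of the four maps, and let $B$ be the output of a reader or of an earlier wire. The *wire* for $\varphi$ and $B$ has a new *output* atom $\varphi\langle B\rangle$ and new atoms $E_1,\dots,E_4$. Its facts assign

- $[0,0]$ to $E_1\wedge E_2$, $E_1\wedge E_3$, $E_2\wedge E_3$ and $E_1\wedge E_4$;
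- $[\frac12,\frac12]$ to $E_1\vee E_3$, $E_2\vee E_3$ and $E_4$.

Write $H=E_1\vee E_2$, $H_0=E_1$ and $H_1=E_1\vee E_4$. The wire has two more clauses:
$$\begin{aligned}
\text{for }\mathit{push}_i:&\quad H:[V,1]\leftarrow B:[V,1], &&\varphi\langle B\rangle:[V,1]\leftarrow H_i:[V,1];\\
\text{for }\mathit{pop}_i:&\quad H_i:[V,1]\leftarrow B:[V,1], &&\varphi\langle B\rangle:[V,1]\leftarrow H:[V,1].
\end{aligned}$$
For $\mathit{pop}_0$, we add $E_4:[V,1]$ to the body of the first clause.

3) A *wired program* consists of readers, wires and *ordinary* clauses. An ordinary clause is plain and atomic. Its head is $A:[\rho,1]$, where $A$ is none of the new atoms above, and its negated literals have the form $\neg(q:[\rho,1])$. □

A wired program is plain, and its basic formulas have at most two atoms.

**Lemma 3** Let $g=\mathcal{SF}(h)$ for a wired program. Then $g$ assigns no empty interval, and
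$$g(q^\circ)=[0,|q|_h],\qquad |\bar q|_g=1-|q|_h,\qquad |\varphi\langle B\rangle|_g=\varphi(|B|_g).$$
Given these, the atoms outside readers and wires take the least values closed under the ordinary clauses of the transform.

**Proof.** The facts of a wire force
$$\mathrm{Prob}(E_1)=\mathrm{Prob}(E_2)=\tfrac z2,\qquad \mathrm{Prob}(E_3)=\tfrac{1-z}2$$
for some $z\in[0,1]$, and every such $z$ is possible. Then $\mathrm{Prob}(H)=z$ and $\mathrm{Prob}(H_i)=\mathit{push}_i(z)$.

Partition the atoms into blocks: the pair of each reader, the four atoms $E_j$ of each wire, and singletons. Every head lies within one block. By induction on the iteration that defines $g$, the constraints on each block are satisfiable at every stage. For a reader, make $q^\circ$ false and $\bar q$ true. For a singleton, make the atom true. For a wire, take $z=1$; the extra literal for $\mathit{pop}_0$ keeps the bound on $H_0$ at most $\frac12$. Product distributions now show that tightening acts on each block separately and never gives an empty interval.

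In a reader, the surviving instances are those with $V>|q|_h$. Their heads confine $q^\circ$ to $[0,|q|_h]$, and tightening gives $\bar q$ the interval $[1-|q|_h,1]$. In a wire for $\mathit{push}_i$ the constraint is $z\ge|B|_g$. In a wire for $\mathit{pop}_i$ it is $z\ge\mathit{pop}_i(|B|_g)$. In both cases the output has the stated value.

The last claim holds because readers and wires do not depend on the ordinary clauses of the transform, and tightening does not change singletons. □

By chaining wires we obtain $\varphi\langle B\rangle$ for any composition $\varphi$ of the four maps. For the identity we use $B$ itself.

### 5.2 Stack Machines

Each $x\in(0,1]$ has exactly one binary expansion with infinitely many 1's. We regard it as an infinite stack, whose top bit is 1 iff $x>\frac12$. The map $\mathit{push}_i$ pushes the bit $i$, and $\mathit{pop}_i$ removes a top bit $i$. These operations stay within $(0,1]$.

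**Definition 9** A *stack machine* $M$ has $k\ge0$ stacks and a finite list $\mathcal W$ of work relations, including a nullary relation $\mathit{run}$.

1) An *environment* on a database $D$ consists of a linear order on $D$ and, if $k>0$, a parameter $p\in(0,1]$.

2) A *configuration* consists of an interpretation of $\mathcal W$ on $D$ and a number in $(0,1]$ for each stack.

3) If $\mathit{run}$ is false, a configuration has no successor. Otherwise, a polynomial-time function of the ordered database, the work relations and the top bits gives the new work relations and an instruction for each stack. The instructions are: keep, push 0, push 1, pop, and load $p$. □

**Lemma 4** For every stack machine $M$ there is a wired program $P_M$, classical if $k=0$, such that for every database $D$:

i) $P_M\cup D$ has a Smyth-minimal cycle;

ii) $P_M\cup D$ entails $\mathit{ans}$ iff $M$ has a periodic configuration in every environment on $D$.

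**Proof.** We store data in *cells* on two levels.

- Level 0 holds the environment. It has a Boolean cell for each ground atom over new relations $\mathit{lt},\mathit{succ},\mathit{first},\mathit{last}$. If $k>0$, it also has a real cell $\mathit{par}$.
- Level 1 holds the configuration. It has a Boolean cell for each ground atom over $\mathcal W$ and a real cell for each stack.

A cell $c$ consists of two atoms $c^+,c^-$. It *holds* $v$ if their values are $v$ and $1-v$. It is *deficient* if their values sum to less than 1. We take $\mathit{ans}$ to be $\mathit{run}^+$.

Each cell has *readings* $t_c,f_c$, whose values under a guess $h$ are $1-|c^-|_h$ and $1-|c^+|_h$. For a Boolean cell they are defined by $t_c\leftarrow\neg c^-$ and $f_c\leftarrow\neg c^+$. For a real cell they are the outputs of the readers of $c^-$ and $c^+$. Clauses for Boolean cells are written once for each relation, using object variables, so $P_M$ does not depend on $D$. There are four more groups of clauses.

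*(a) Complements.* Include $\mathit{eq}(X,X)\leftarrow$ and $\mathit{neq}(X,Y)\leftarrow\neg\mathit{eq}(X,Y)$. For each database relation $r$, include $r'(\vec X)\leftarrow\neg r(\vec X)$.

*(b) Errors.* For a Boolean cell $c$ on level $i$, include $\mathit{err}_i\leftarrow t_c\wedge f_c$. For a real cell on level $i$, include
$$\mathit{err}_i\leftarrow t_c:[V,1]\wedge\neg(c^+:[V,1]),\qquad \mathit{err}_i\leftarrow f_c.$$
These clauses fire exactly when a cell is deficient or a real cell has $|c^+|_h=0$.

Also derive $\mathit{err}_0$ from each of the following situations, using $t$-readings for truth and $f$-readings for falsity:

- $\mathit{lt}(X,X)$ holds;
- $\mathit{lt}(X,Y)$ and $\mathit{lt}(Y,Z)$ hold but $\mathit{lt}(X,Z)$ fails;
- $\mathit{neq}(X,Y)$ holds but $\mathit{lt}(X,Y)$ and $\mathit{lt}(Y,X)$ both fail;
- $\mathit{succ}(X,Y)$ holds but $\mathit{lt}(X,Y)$ fails;
- $\mathit{succ}(X,Y)$, $\mathit{lt}(X,Z)$ and $\mathit{lt}(Z,Y)$ hold;
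- $\mathit{lt}(X,Y)$ holds together with $\mathit{first}(Y)$ or with $\mathit{last}(X)$.

Finally include $\mathit{err}_1\leftarrow\mathit{err}_0$, and $c^+\leftarrow\mathit{err}_i$ and $c^-\leftarrow\mathit{err}_i$ for every cell on level $i$.

*(c) Keeping the environment.* By recursion on the $t$-readings, derive $\mathit{ok}$ when a $\mathit{succ}$-path leads from an element of $\mathit{first}$ to an element of $\mathit{last}$. For each cell on level 0, include
$$c^+:[V,1]\leftarrow\mathit{ok}\wedge t_c:[V,1],\qquad c^-:[V,1]\leftarrow\mathit{ok}\wedge f_c:[V,1],$$
with 1 in place of $V$ if the cell is Boolean.

*(d) Making a step.* Include $\mathit{go}\leftarrow\mathit{ok}\wedge t_{\mathit{run}}$. The top bit of a stack $x$ and its complement are given by
$$\mathit{top}_x\leftarrow\neg(x^-:[\tfrac12,1]),\qquad \mathit{top}'_x\leftarrow f_x:[\tfrac12,1].$$

We now use a known theorem [17], [1, Section 17.4]. On structures with a successor relation and its first and last elements, every polynomial-time query is computed by a negation-free Datalog program that receives the input relations and their complements. Apply it to the readings, the database with group (a), and the top bits. We obtain clauses that compute

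- atoms $\mathit{new}_c$ and $\mathit{new}'_c$ for the next content of each Boolean cell $c$ on level 1 and its complement;
- for each stack $x$, the one atom $\mathit{do}_{x,\varphi}$ that names its instruction. Here $\varphi$ is the identity, one of the four maps, or "load".

Include $c^+\leftarrow\mathit{go}\wedge\mathit{new}_c$ and $c^-\leftarrow\mathit{go}\wedge\mathit{new}'_c$, and
$$\begin{aligned}
x^+:[V,1]&\leftarrow\mathit{go}\wedge\mathit{do}_{x,\varphi}\wedge\varphi\langle t_x\rangle:[V,1],\\
x^-:[V,1]&\leftarrow\mathit{go}\wedge\mathit{do}_{x,\varphi}\wedge\varphi^*\langle f_x\rangle:[V,1].
\end{aligned}$$
For "load", the last atoms of these two bodies are $t_{\mathit{par}}$ and $f_{\mathit{par}}$. This completes $P_M$.

We list the cycles in the value view, using Lemma 3. In every image of $\mathcal{SF}$, the relation $\mathit{eq}$ and the database relations are correct, and the atoms of Boolean cells have value 0 or 1. So we consider only such states, and write them as pairs of levels. Let $\mathbf 0$ and $\mathbf 1$ denote a level on which all atoms $c^\pm$ have value 0 or value 1.

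*Level 0.* At $(\mathbf 1,\mathbf 1)$ all readings are 0, so its successor is $(\mathbf 0,\mathbf 0)$. Any state that raises $\mathit{err}_0$, including $(\mathbf 0,\mathbf 0)$, has successor $(\mathbf 1,\mathbf 1)$. These two states form a cycle $J$.

On any other cycle $\mathit{err}_0$ is never raised, so no cell on level 0 is ever deficient. Then $\mathit{ok}$ is always derived, since otherwise the next level 0 would be $\mathbf 0$. Group (c) sends the values $(u,v)$ of a cell to $(1-v,1-u)$. Neither pair is deficient, so $u+v=1$ and the cell is constant.

The absence of errors makes $\mathit{lt}$ a linear order and the parameter positive. It also confines $\mathit{succ}$ to consecutive pairs, and $\mathit{first}$ and $\mathit{last}$ to the two ends. Since $\mathit{ok}$ is derived, both ends and all consecutive pairs are present. So level 0 holds a fixed environment $e$. Conversely, $\Gamma$ preserves every environment.

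*Level 1.* Fix $e$. At $(e,\mathbf 1)$ neither $\mathit{err}_1$ nor $\mathit{go}$ is derived, so its successor is $(e,\mathbf 0)$. Any state over $e$ that raises $\mathit{err}_1$, including $(e,\mathbf 0)$, has successor $(e,\mathbf 1)$. These two states form a cycle $O_e$. If level 1 holds a configuration, group (d) produces the next configuration, or $\mathbf 0$ if $\mathit{run}$ is false.

Let $s$ lie on a cycle over $e$ other than $O_e$. Then neither $s$ nor $\Gamma(s)$ raises $\mathit{err}_1$. In each cell of $s$, lower the value of $c^-$ to $1-|c^+|$. This gives a state $s'\le s$ that holds a configuration. So $\Gamma(s)\le\Gamma(s')$, and level 1 of $\Gamma(s')$ is a configuration or $\mathbf 0$. As $\Gamma(s)$ has no deficient cell, it equals $\Gamma(s')$ and holds a configuration. Thus the cycles over $e$ are exactly $O_e$ and the periodic runs of $M$ in $e$.

*Minimality.* Every $O_e$ is Smyth-below $J$, and $J$ is Smyth-below no other cycle. States with different environments are incomparable, and so are different configurations. Each periodic run in $e$ is Smyth-below $O_e$, but not conversely. Hence the Smyth-minimal cycles are

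- all periodic runs of $M$, and
- those $O_e$ for which $M$ has no periodic run in $e$.

This proves i). The atom $\mathit{run}^+$ has value 1 throughout every periodic run and value 0 at $(e,\mathbf 0)$, which proves ii). □

### 5.3 The Classification

**Theorem 2** 1) The classical programs, the plain atomic programs and the c-negated programs each express exactly the PSPACE queries.

2) The plain programs, the atomic programs and the class of all programs each express exactly the $\Pi^1_1$ queries. For plain programs, basic formulas with at most two atoms suffice.

In both parts the expressing program can be chosen so that, on every database, it has a Smyth-minimal cycle and no member of a cycle assigns an empty interval.

**Proof.** The upper bounds are in Theorem 1. For the lower bounds we give stack machines. The last sentence then follows from Lemmas 3 and 4.

1) Take a polynomial-space Turing machine for the query. It halts in fewer than $2^m$ steps, with $m$ polynomial in the size of $D$. Let $k=0$, and let the work relations store a configuration of the Turing machine and an $m$-bit clock.

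A step advances both, leaving halted or malformed Turing configurations unchanged. When the clock is at its maximum, $M$ acts differently. If the stored configuration is accepting, $M$ restarts from the initial configuration with clock 0. Otherwise it makes $\mathit{run}$ false. Every periodic run contains a restart. So, for any order on $D$, a periodic run exists iff $D$ is accepted. Lemma 4 gives a classical program, which is also plain, atomic and c-negated.

2) Take an oracle machine for the query as in Section 2.2. The binary expansion
$$p=0.\,0^{\beta(0)}1\,0^{\beta(1)}1\,0^{\beta(2)}1\cdots$$
is a bijection between parameters $p\in(0,1]$ and oracles $\beta\in\mathbb N^{\mathbb N}$.

Let $M$ have four stacks: two for a Turing tape, one for the oracle, and one as a clock. A *reset* is a step that loads $p$ into all four stacks and gives the work relations a fixed initial content with $\mathit{run}$ true. After a reset, $M$ pushes end markers on the tape stacks, using a fixed-length binary code for tape symbols. It writes the code of the ordered database on the tape, keeping its place in the work relations. It then simulates the oracle machine, popping values of $\beta$ from the oracle stack as needed and saving them on the tape. It resets when the simulated control state is halting.

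Every step other than a reset pushes 0 on the clock. This strictly decreases a positive number, so every periodic run contains a reset. Within one environment all resets lead to the same configuration, and from there another reset is reached iff the oracle machine halts with oracle $\beta$. So $M$ has a periodic configuration in every environment iff $D$ belongs to the query. Lemma 4 gives a plain program.

For an atomic program, replace each reader by $\bar q:[1-V,1]\leftarrow\neg(q:[V,1])$ and each wire by $\varphi\langle B\rangle:[\varphi(V),1]\leftarrow B:[V,1]$. The outputs keep their values, and the ordinary clauses of $P_M$ use nothing else from readers and wires. □

Call a program *propositional* if all its predicate symbols are nullary.

**Corollary 1** 1) Entailment of $\mathit{ans}$ from propositional classical programs is PSPACE-complete.

2) Entailment of $\mathit{ans}$ from propositional plain programs is $\Pi^1_1$-complete. In particular, it has no sound and complete effective proof procedure.

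3) There is a propositional plain program that does not entail $\mathit{ans}$, although $\mathit{ans}$ holds throughout every Smyth-minimal cycle whose endpoints are all computable, or even hyperarithmetical.

**Proof.** For hardness in 1) and 2), take a program for a complete query and instantiate its object variables over the input database. Membership in 2) is Theorem 1. Membership in 1) follows by the search in the proof of Theorem 1, since $\Gamma$ is computable in polynomial time for propositional classical programs.

For 3), use Kleene's theorem that some recursive tree on $\mathbb N$ has an infinite path but no hyperarithmetical one [19, Chapter 16]. Let the oracle machine halt when $\beta$ leaves this tree, and fix any database. The Smyth-minimal cycles that violate $\mathit{ans}$ are the $O_e$ whose parameter codes a path. In each of them, that parameter is the value of $\mathit{par}^+$. □

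## 6 Programs with Few Negated Atoms

Suppose that only lower bounds are negated. With two negated atoms, the method of Section 5 provides just one stack. To obtain undecidability we let the two atoms carry different numbers. Anti-monotonicity then restricts how a program can branch on them, and the following automata respect that restriction.

For a binary word $w$ and $\xi\in[0,1]$, let $w\cdot\xi$ be the number whose expansion is $w$ followed by an expansion of $\xi$. Put $l(w)=w\cdot0$ and $r(w)=w\cdot1$. We write $\varepsilon$ for the empty word.

**Definition 10** A *lockstep automaton* has finitely many control states and transitions $(q,u,v,q')$, where $u$ and $v$ are binary words. Each control state $q$ has either one outgoing transition, or two of the form $(q,0,0,q')$ and $(q,1,1,q'')$.

A transition $(q,u,v,q')$ takes the configuration $(q,u\cdot\xi,v\cdot\eta)$ to $(q',\xi,\eta)$. We say that the first head reads $u$ and the second reads $v$. One transition, with $u=v=\varepsilon$, is the *comparison*. It applies only if $\xi=\eta$. □

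Thus the automaton can branch only on a bit that both heads see.

**Lemma 5** From a two-counter machine $Z$ one can compute a lockstep automaton that has a periodic run through the comparison iff $Z$ halts from empty counters. In any such run, each head reads the word $10$ infinitely often.

**Proof.** We may assume that $Z$ empties its counters before halting. Code counters $i,j$ by $n=2^i3^j$. A step of $Z$ multiplies $n$ by a fraction $m/d\in\{1,2,3,\frac12,\frac13\}$. This fraction and the next state of $Z$ are determined by the current state of $Z$ and $n\bmod6$.

After the comparison, the second head reads $10$. The control then records the initial state of $Z$ and the residue 1.

To check a step, the automaton branches. On bit 1, the heads go on to read $1^{d-1}$ and $1^{m-1}$ respectively, and the automaton branches again. On bit 0, the step ends. So the heads pass blocks $1^n0$ and $1^{n'}0$ exactly when $n=dt$ and $n'=mt$ for some $t$. Meanwhile the control computes $n'\bmod6$ for the next step.

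When the recorded state of $Z$ is halting, the first head reads $10$ and the automaton returns to the comparison. There is no other way to return.

In a periodic run through the comparison, each head therefore reads $10$ infinitely often. The two infinite words read after a comparison are expansions of the same number, and neither is eventually constant. So they are the same word $1^{n_0}0\,1^{n_1}0\cdots$, with $n_0=1$. The second head is one block ahead of the first. By induction, $n_t$ codes the counters of $Z$ at time $t$, until the comparison recurs. Hence $Z$ halts.

Conversely, if $n_0,\dots,n_T$ code a halting computation, give both heads the infinite repetition of $1^{n_0}0\cdots1^{n_T}0$. The resulting run is periodic. □

**Theorem 3** 1) Consider programs in which, for a single ground basic formula $G$, every negated literal has the form $\neg(G:[\rho,1])$. Their cycles have at most two members, and entailment of $\mathit{ans}$ is decidable.

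2) Consider propositional plain programs whose only negated literals are $\neg(a:[V,1])$ and $\neg(b:[V,1])$, for two atoms $a,b$. The set of those that entail $\mathit{ans}$ is not recursively enumerable.

**Proof.** 1) In the value view, $\Gamma^2$ is a non-decreasing map on $[0,1]$, so its periodic points are fixed. By Lemmas 1 and 2, entailment is then a first-order sentence over the reals.

2) Start from the automaton of Lemma 5. Our program will exchange the two heads at every step. To undo this, follow each transition by an idle one that reads $(\varepsilon,\varepsilon)$ from a new control state. Also add an isolated control state with an idle transition to itself. Identify the control states with distinct binary words of equal length, none consisting only of 0's.

Write a state of the value view as $(x,y)=(|a|,1-|b|)$. Then $(x,y)\le(x',y')$ iff $x\le x'$ and $y\ge y'$. To a transition $\tau=(q,u,v,q')$ assign the box
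$$B_\tau=\{(x,y): l(qu)<x\le r(qu),\ \ l(qv)\le y<r(qv)\}.$$
By Definition 10, of any two distinct boxes one lies entirely before the other in both coordinates. So states in different boxes are incomparable.

Take readers for $a$ and $b$. Then $\bar b$ has value $y$, the atom $\bar a$ has value $1-x$, and $a^\circ$ has the interval $[0,x]$. The body of an ordinary clause can therefore make these tests, for rational $c$:

| Test | Literals |
|---|---|
| $y\ge c$ | $\bar b:[c,1]$ |
| $x\le c$ | $\bar a:[1-c,1]$ |
| $y\ge x$ | $\bar b:[V,1]\wedge a^\circ:[0,V]$ |
| $y>x$ | $\bar b:[V,1]\wedge\neg(a:[V,1])$ |

For each $\tau=(q,u,v,q')$, write clauses that derive

- $\mathit{near}_\tau$ if $y\ge l(qv)$ and $x\le r(qu)$;
- $\mathit{err}$ if $\mathit{near}_\tau$ holds together with $y\ge r(qv)$, with $x\le l(qu)$, or, when $\tau$ is the comparison, with $y>x$;
- $\mathit{fire}_\tau$ if $\mathit{near}_\tau$ holds and, when $\tau$ is the comparison, also $y\ge x$.

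Let $\varphi_\tau$ be the composition that pops $qv$ and pushes $q'$. Let $\psi_\tau$ pop $qu$ and push $q'$. Add $a\leftarrow\mathit{err}$, $b\leftarrow\mathit{err}$ and
$$a:[V,1]\leftarrow\mathit{fire}_\tau\wedge\varphi_\tau\langle\bar b\rangle:[V,1],\qquad b:[V,1]\leftarrow\mathit{fire}_\tau\wedge\psi_\tau^*\langle\bar a\rangle:[V,1].$$
Finally, add $\mathit{ans}\leftarrow\mathit{fire}_\tau$ for every $\tau$ other than the comparison.

Call a state *regular* if it lies in some $B_\tau$, with $x=y$ if $\tau$ is the comparison. At such a state, $\mathit{near}$ fails for earlier boxes because of $x$, and for later boxes because of $y$. So $\tau$ alone fires, there is no error, and
$$\Gamma(qu\cdot\xi,\ qv\cdot\eta)=(q'\cdot\eta,\ q'\cdot\xi).$$
If the new state lies in a box, the half-open sides ensure that this box belongs to a transition from $q'$.

A state that fires a transition without raising $\mathit{err}$ is regular. So every other state is sent to the greatest state $(1,0)$ or the least state $(0,1)$. These two form a cycle $J$. Every other cycle consists of regular states and describes a periodic run of the automaton. The isolated control state provides one such cycle, so $J$ is not Smyth-minimal.

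Suppose $Z$ does not halt. Then no regular cycle uses the comparison. So $\mathit{ans}$ is derived throughout each of them, and the program entails $\mathit{ans}$.

Suppose $Z$ halts. The numbers in the run of Lemma 5 are not dyadic rationals, so they avoid the sides of the boxes, and the run gives a regular cycle $C$. The member of $C$ that follows the comparison violates $\mathit{ans}$.

It remains to show that $C$ is Smyth-minimal. Let $C'\le_{\rm smyth}C$ be a cycle. Then $C'\ne J$, and there are $s'\in C'$ and $s\in C$ with $s'\le s$. For every $i$, the states $\Gamma^i(s')$ and $\Gamma^i(s)$ are regular and comparable, so they lie in the same box. The two runs thus use the same transitions. Both heads read infinitely many bits along $C$, so these transitions determine both coordinates. Hence $s'=s$ and $C'=C$.

The program therefore entails $\mathit{ans}$ iff $Z$ does not halt. The set of non-halting two-counter machines is not recursively enumerable [13]. □

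## 7 Discussion

Stable classes were introduced for classical programs by Baral and Subrahmanian [3]. They related the Hoare-minimal class to the well-founded semantics in [4], and the identification of that class in Theorem 1 is the same argument in the probabilistic lattice. Inoue and Sakama [8] study periodic orbits of the immediate consequence operator. We know of no earlier determination of the expressive power of Smyth-minimal classes, even for classical programs.

The closest results concern other semantics. Truth in all stable models expresses the coNP queries on finite databases, and reaches $\Pi^1_1$ when function symbols make the Herbrand universe infinite [12, 21]. Abiteboul and Vianu [2] obtain PSPACE on ordered databases by adding deletion to Datalog, and all computable queries by adding the invention of new values. Kaminski et al. [9] show that unrestricted stable negation is undecidable in limit Datalog, which has integer arithmetic. Theorem 2 needs none of these additions. Its power comes from Smyth-minimality among cycles of unbounded length, together with real-valued probability bounds.

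On the probabilistic side, Dekhtyar, Dekhtyar and Subrahmanian [6] study the complexity of hybrid probabilistic programs without non-monotonic negation. Lakshmanan and Sadri [11] study termination and data complexity in an implication-based framework. Cozman and Mauá [5] classify programs with independent probabilistic facts under stable and well-founded semantics. These works do not treat stable classes.

Several devices in our proofs are borrowed. Storing a stack in the digits of a real number goes back to Moore [14] and to Koiran, Cosnard and Garzon [10], who simulate Turing machines by piecewise affine maps of the plane. Those maps are not required to respect an order, as the planar map of Theorem 3 must. Placing arbitrary dynamics on a set of incomparable states is an idea of Smale [22]. Guessing an order, and carrying each bit together with its complement, are standard in complexity theory. Lemma 5 combines Minsky's prime-power coding [13] with the classical use of several one-way heads to check an encoded computation [20].

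## 8 Conclusions

For programs with rational constants and semialgebraic annotation functions, the two readings of stable classes in [15] differ sharply. The Hoare-minimal reading stays within PSPACE. The Smyth-minimal reading expresses exactly PSPACE when negated annotations are constant, or when the program has neither compound formulas nor annotation functions. In each of the remaining fragments of our table it expresses exactly $\Pi^1_1$. So under this reading, no effective form of negation as failure yields a sound and complete proof procedure, even for programs without annotation functions.

Two questions remain open. Two negated lower bounds already give undecidability, but we do not know how many are needed for $\Pi^1_1$-completeness. We have also not classified the atomic programs over each fixed set of annotation functions, where degrees between PSPACE and $\Pi^1_1$ may occur.
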